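# The second most aggressive competitor typically wins crowded races on annealed adaptive networks

Claude

*Autonomous unpublished manuscript*

In the adaptive-network voter model of Hébert-Dufresne *et al.*, competitors divide their effort between defense and offense, and aggressive competitors coexist at the mean-field level. In a finite network, however, one of them eventually owns every node. We ask which one. We consider the annealed model, started from an even split with at least two aggressive competitors, as the number of nodes tends to infinity. Under an explicit condition on the gaps between the three most aggressive strategies, we prove that the second most aggressive competitor wins, however many others take part. For $g$ uniformly random strategies, with probability $1-O(1/g)$, the most aggressive competitor has the largest mean-field share and the second most aggressive one takes the whole network. We also prove, with no gap condition, that among three or more competitors every aggressive strategy is a stable convention: if all the others use it, a lone deviator loses.

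## INTRODUCTION

Leading a contest and outlasting one's rivals can call for different strategies. Hébert-Dufresne, Allard, Noël, Young and Libby [1] introduced a voter model in which each competitor trades links toward its own nodes against links toward its opponents. They ranked competitors by their mean-field shares. With two competitors they found an even division of effort to be optimal. With three they found no optimal strategy, and suggested that being second in aggression is the favorable position.

Mean-field shares do not settle the outcome on a finite network. There, coexistence is broken by a sequence of rare fluctuations, each of which removes one competitor. Who is left at the end?

The same mean-field equation was analyzed for two and three species by Kang and Lanchier [2]. For two competitors, fixation reduces to a birth–death chain [3]. With more, the rates do not in general satisfy detailed balance, and one must compare large-deviation barriers for which no formula is known. In related population models this has been done perturbatively or numerically for a few species [4–7], and the scarcer species can be the one that survives [4]. Ref. [8] gives a rigorous result on the elimination of the least fit type in Wright–Fisher chains. We know of no earlier determination of the final winner of the tradeoff model when three or more competitors coexist.

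Here we compare the barriers without computing them, using bounds that are uniform in the number of competitors and need no weak-selection assumption. The suggestion of Ref. [1] turns out to fail for mean-field shares. Under a gap condition, it holds for the final winner.

## RESULTS

There are $g$ competitors with strategies $0<p_1\le\dots\le p_g<1$. A node of competitor $i$ links to a node of the same competitor, itself included, with probability $p_i$. It links to any other node with probability $q_i=1-p_i$. We write $a_i=1-2p_i$ and call $i$ *aggressive* if $a_i>0$.

Each of the $N$ nodes, at rate one, copies a uniformly chosen in-neighbor if it has one. We use the annealed model of Ref. [1], in which links are drawn afresh at each update. Each competitor starts with $N/g$ nodes, and the *winner* is the one that ends up with all of them. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$ at fixed strategies. All proofs are in the Supplementary Methods.

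### The mean-field ranking

Assume $p_2<1/2$. Let $\theta\in[1/2,q_2)$ be the unique solution of

$$\sum_{j:\,q_j>\theta}\frac{q_j-\theta}{a_j}=1, \tag{1}$$

and let $m\ge2$ be the number of competitors with $q_j>\theta$.

**Proposition 1.** *From the even split, the mean-field shares converge to an asymptotically stable point $x^*$, with $x_j^*\propto(q_j-\theta)/(q_ja_j)$ for $j\le m$ and $x_j^*=0$ for $j>m$. For $i,j\le m$, the difference $x_i^*-x_j^*$ has the sign of*

$$(a_i-a_j)\big[(2\theta-1)(1+a_i+a_j)-a_ia_j\big]. \tag{2}$$

For example, with strategies $(0.20,0.22,0.25)$ the largest share belongs to the most aggressive competitor.

### The finishing order in a finite network

**Theorem 2.** *Let $r\ge2$ and $p_r<1/2$. Suppose either that $r=m$, or that $r<g$, $p_r<p_{r+1}$ and*

$$3\sum_{j<r}\frac{(p_r-p_j)(p_{r+1}-p_j)}{1-2p_j}\le p_{r+1}-p_r. \tag{3}$$

*Then w.h.p. competitors $1,\dots,r$ are the last $r$ to remain. If moreover $p_r=p_2$, then w.h.p. the winner uses the strategy $p_2$.*

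For distinct strategies with $p_2<1/2$, competitor 2 therefore wins as soon as

$$3(p_2-p_1)(p_3-p_1)\le(1-2p_1)(p_3-p_2).$$

Nothing is required of $p_4,\dots,p_g$. The condition holds for the example above, and for the coexistence example $\{0.1,0.2,0.3\}$ of Ref. [1].

Two opposite effects produce this outcome. Aggression protects against elimination while at least three competitors remain, so the two most aggressive ones reach the final duel. The duel is then won by the more moderate of the two.

### Crowded races

**Corollary 3.** *Draw the $g$ strategies independently and uniformly from $(0,1)$ and sort them. Then $m/\sqrt{2g}\to1$ in probability as $g\to\infty$. For $2\le r<g$, outside a set of draws of probability $O(r^4/g)$, competitor 1 has the largest mean-field share, while w.h.p. the finishing order, winner first, begins*

$$2,\ 1,\ 3,\ 4,\ \dots,\ r.$$

### Conventions

**Corollary 4.** *Let $g\ge3$. If $g-1$ competitors use the same strategy $p\in(0,1/2)$ and the last uses any other strategy in $(0,1)$, then w.h.p. the last one loses.*

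A competitor who conforms wins with probability $1/g$, by symmetry. Thus, when the payoff is the limiting probability of winning, every $p\in(0,1/2)$ is a strict symmetric Nash equilibrium. With two competitors none of them is, since by Theorem 2 a slightly more moderate opponent wins.

## DISCUSSION

In a crowded race the most aggressive competitor typically leads for a time exponential in $N$, and yet finishes second. Counting final victories also changes the effect of a third competitor: in place of the single optimum of the duel, there is a continuum of stable conventions.

Our results have three limits. First, we expect condition (3) to be unnecessary, but we have not proved this. For $r=2$ it excludes the cases in which $p_2$ and $p_3$ are close compared with their distance from $p_1$. These are rare for large $g$, but make up about half of all triples of aggressive strategies. Second, we do not treat links that are redrawn only when a node changes hands. Third, the eliminations that follow the mean-field phase take exponentially long, so Proposition 1 remains the relevant prediction at short times.

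---

# Supplementary Methods

## I. TRANSITION RATES AND STANDARD ESTIMATES

Let $x_j$ be the share of competitor $j$, and set

$$S=\sum_jq_jx_j,\qquad d_j=S-a_jx_j,\qquad u_j=\frac{q_jx_j}{S},$$

$$\phi_j=\frac{q_jd_j}{S}=q_j-a_ju_j,\qquad z_j=\frac{x_j}{d_j}=\frac{u_j}{\phi_j},\qquad Z=\sum_jz_j.$$

The mean in-degree of a node of $j$ is $Nd_j$, and $d_j$ is bounded away from zero. Also, $\phi_j$ lies between $p_j$ and $q_j$.

A node of $j$ copies a given node of $i\ne j$ with probability $q_i\,\mathbb E[1/(1+Y)]$. Here $Y$ counts its other incoming links and has mean $\mu=Nd_j-q_i$. We have

$$\frac1{1+\mu}\le\mathbb E\frac1{1+Y}=\int_0^1\mathbb E[t^Y]\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\frac1\mu.$$

So, uniformly in the state, nodes pass from $j$ to $i$ at rate $N\lambda_{ij}(1+O(1/N))$, with $\lambda_{ij}=q_ix_iz_j$. The mean-field equation of Ref. [1] becomes

$$\dot x_i=q_ix_i\,(Z-1/\phi_i). \tag{4}$$

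Up to a factor $1+O(1/N)$, the ratio of the rates at which competitor $s$ gains and loses nodes is

$$R_s=\frac{q_sd_s\sum_{j\ne s}z_j}{\sum_{j\ne s}q_jx_j}.$$

We use three estimates, valid for large $N$. The first two are Kurtz's theorem and the sample-path large-deviation lower bound [9]. The factors $1+O(1/N)$ do not affect their exponential orders.

**(E1)** For $T,\eta>0$, the process stays within $\eta$ of the solution of (4) on $[0,T]$, except with probability exponentially small in $N$, uniformly in the initial state.

**(E2)** Let $x(t)$, $0\le t\le T$, be a path in the relative interior of a face of the simplex. Suppose that $\dot x=\sum_{i\ne j}\nu_{ij}(t)(e_i-e_j)$, with indices in that face and piecewise continuous $\nu_{ij}>0$. Define its *cost* as

$$\int_0^T\sum_{i\ne j}\Big(\nu_{ij}\log\frac{\nu_{ij}}{\lambda_{ij}}-\nu_{ij}+\lambda_{ij}\Big)dt.$$

Given $\eta,\delta>0$, from every state of the face close enough to $x(0)$, the process is within $\eta$ of $x(T)$ at time $T$ with probability at least $e^{-N(\mathrm{cost}+\delta)}$.

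**(E3)** A set of competitors with total share at most $\eta\le1/2$ is eliminated within unit time with probability at least $e^{-N\omega(\eta)}$, where $\omega(\eta)\to0$ as $\eta\to0$.

To see (E3), note that while the set owns $k$ nodes, the next update takes one away with probability at least $c_1k/N$, for a constant $c_1\in(0,1)$. The product of these bounds over $k\le\eta N$ is at least $(c_1\eta/e)^{\eta N}$. The required updates occur within unit time with probability at least $1/2$.

## II. THE MEAN-FIELD DYNAMICS

*Proof of Proposition 1.* At $x^*$ we have $u_j^*=(q_j-\theta)/a_j$ for $j\le m$. As for replicator equations [10], we use a logarithmic Lyapunov function,

$$\mathcal L=\sum_{j\le m}\frac{u_j^*}{q_j}\log x_j,$$

whose unique maximum on the simplex is $x^*$. By (4),

$$\dot{\mathcal L}=\sum_j(u_j-u_j^*)\Big(\frac1{\phi_j}-\frac1\theta\Big)=\sum_{j\le m}\frac{a_j(u_j-u_j^*)^2}{\theta\phi_j}+\sum_{j>m}u_j\Big(\frac1{\phi_j}-\frac1\theta\Big). \tag{5}$$

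If $j>m$ and $u_j\le1/2$, then $\phi_j$ lies between $q_j$ and $1/2$, so $\phi_j\le\theta$. Hence $\dot{\mathcal L}>0$ away from $x^*$, provided $u_j\le1/2$ for all $j>m$. This proves asymptotic stability.

For convergence from the even split, it suffices to show that the initial inequality $u_j<u_1$ persists for $j>m$. Suppose $u_j=u_1=u$ at some first time. Then $u<1/2$, because competitor 2 is present. We have $1-\phi_1-\phi_j=(1-2u)(1-q_1-q_j)$, and $z_i\ge u_i$ for the other competitors. Therefore

$$\frac{d}{dt}\log\frac{u_1}{u_j}=(q_1-q_j)\Big(Z-\frac{u}{\phi_1\phi_j}\Big)\ge(q_1-q_j)(1-2u)\Big(1-\frac u{\phi_j}\cdot\frac{1-q_1-q_j}{\phi_1}\Big).$$

This is positive, since $\phi_j\ge u$ and $\phi_1\ge1/2>1-q_1-q_j$, which is a contradiction.

Finally, with $\tau=2\theta-1$ we have $x_j^*\propto(a_j-\tau)/[a_j(1+a_j)]$. Cross-multiplying gives (2). ∎

We need two further facts about a set $A\subseteq\{1,\dots,m\}$ with $k=|A|\ge2$. Its threshold $\theta_A$, defined by (1) restricted to $A$, lies in $[1/2,\theta]$. Its equilibrium $x^A$ therefore has full support on $A$. By (5), $x^A$ attracts the relative interior of the face, uniformly on compact sets.

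Next, let $k\ge3$ and $\ell=\max A$. For $j\in A$, Eq. (1) gives

$$2\theta_A-1=\frac{k-2}{\sum_{i\in A}1/a_i}\ge\frac1{1/a_j+2/a_\ell}\ge\frac{a_ja_\ell}{1+a_j+a_\ell}.$$

By (2), $\ell$ has the smallest share, so

$$x_\ell^A\le1/k. \tag{6}$$

## III. COMPARISON OF EXTINCTION BARRIERS

**Lemma 5.** *Let $r\ge2$ satisfy $p_r<p_{r+1}$ and (3), and let $\{1,\dots,r\}\subsetneq A\subseteq\{1,\dots,m\}$. Put $\ell=\max A$, $B=A\setminus\{\ell\}$ and $y^*=x_\ell^A$. There is a number $I\ge0$ and, for each $s\le r$, a smooth, positive, decreasing function $\underline R$ on $[0,y^*]$, such that:*

*(a) $R_s\ge\underline R(x_s)$ at every state of the face $A$ with $0<x_s\le y^*$;*

*(b) every compact piece of the open segment from $x^A$ to $x^B$ can be traversed toward $x^B$ at cost at most $I$;*

*(c) $\int_0^{y^*}\log\underline R(y)\,dy>I$.*

We write

$$n=|B|,\quad\vartheta=\theta_B,\quad c=q_\ell-\vartheta>0,\quad\alpha=\vartheta/q_\ell,$$

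$$b_j=q_j-q_\ell,\quad\epsilon=b_s>0,\quad D=b_1,\quad v_j=\frac{b_j+c}{a_j},$$

$$\sigma=\sum_B\frac{b_j}{a_j},\quad Q=\sum_B\frac{b_j^2}{a_j},\quad Q'=Q-\frac{\epsilon^2}{a_s},\quad M=\sum_Bq_jv_j.$$

Since $\sum_Bv_j=1$,

$$1-\sigma=c\sum_B\frac1{a_j}>0,\qquad M=q_\ell+Q+c\sigma. \tag{7}$$

For $\psi\ge1/2$, the function $q\mapsto(q-\psi)/(2q-1)$ is nondecreasing on $(1/2,1)$. In particular $v_\ell\le v_s$. For a share $y\le y^*$ we write $\rho=y/(1-y)$. By (6), $\rho\le1/2$.

### A. A lower bound valid for every configuration of rivals

Let $x_s=y$. In this subsection sums run over $j\in A\setminus\{s\}$. Put

$$f_j=\frac{x_j}{1-y},\qquad\bar q=\sum q_jf_j,\qquad\bar p=\sum f_j(q_j-a_jf_j).$$

Then $d_s=(1-y)(\bar q+p_s\rho)$ and $\sum f_jd_j=(1-y)(\bar p+q_s\rho)$. Jensen's inequality gives $\sum z_j\ge1/(\bar p+q_s\rho)$, so

$$R_s\ge q_s\,\frac{1+p_s\rho/\bar q}{\bar p+q_s\rho}. \tag{8}$$

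Let $\Delta_j=v_j-f_j$ and $X=\sum b_j\Delta_j$. Since $\sum\Delta_j=v_\ell-v_s\le0$,

$$\bar p-\vartheta=\sum\big[(b_j+c)\Delta_j-a_j\Delta_j^2\big]\le\min\{X,\,Q'/4\}.$$

Also $\bar q=M-\epsilon v_s-X\le M-X$.

If $X\ge0$, we may replace $(\bar p,\bar q)$ in (8) by $(\vartheta+Q'/4,M)$.

If $X<0$, we may replace it by $(\vartheta-|X|,M+|X|)$. The logarithmic derivative of the resulting bound with respect to $|X|$ is

$$\frac1{\vartheta+q_s\rho-|X|}-\frac{p_s\rho}{(M+|X|)(M+|X|+p_s\rho)}\ge\frac23-\frac23=0,$$

because $p_s\rho\le1/4$ and $M\ge1/2$. So the bound is at least its value at $X=0$.

In both cases (a) holds with

$$\underline R=\frac{1+p_s\rho/M}{\alpha-\delta_1+\rho},\qquad\delta_1=\frac{\alpha\epsilon-Q'/4}{q_s}, \tag{9}$$

since $\alpha-\delta_1=(\vartheta+Q'/4)/q_s$.

### B. A path that eliminates the least aggressive competitor

Parametrize the segment by $x_\ell=y\in(0,y^*)$ and $x_j=x_j^B-w_jy$ for $j\in B$, so that $\sum_Bw_j=1$. Put $\bar b=\sum_Bb_jw_j$. Then $S=S_0-\bar by$, where $S_0=(\sum_Bv_j/q_j)^{-1}\in[q_\ell,M]$.

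*The ratio $R_\ell$ on the segment.* The map $x\mapsto(q_jd_j)_j$ is linear with a symmetric matrix. Its components with $j\in B$ coincide at both ends of the segment, hence everywhere on it. By symmetry, their common value is

$$\sum_Bx_j^B\,q_jd_j(x)=\sum_Ax_j\,q_jd_j(x^B)=S_0(\vartheta+cy).$$

Thus all $\phi_j$ with $j\in B$ equal a common $\psi$, and differentiating in $y$ gives

$$a_jw_j=\bar b+S_0c/q_j. \tag{10}$$

Multiplying by $b_j/a_j$ and summing, we get $(1-\sigma)\bar b\ge c\sigma q_\ell/q_1$. Since $q_\ell/q_1\ge1-D/a_1\ge1-\sigma$, it follows that $\bar b\ge c\sigma$. In particular $w_j>0$ and $\psi\ge\vartheta$. Moreover,

$$R_\ell=\frac{\phi_\ell}{\psi}=\frac{1+\beta\rho}{\alpha+\rho},\qquad\beta=1-\frac{\bar b+a_\ell}{S_0}.$$

This ratio decreases from $1/\alpha$ to $1$ on $[0,y^*]$. By (7), $S_0\le M$ and $\bar b\ge c\sigma$,

$$\beta\le\frac{p_\ell+Q}{M}=\frac{p_s}M+\delta_2,\qquad\delta_2=\frac{\epsilon+Q}M<1. \tag{11}$$

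*The tilted rates.* Write $u=u_\ell$ and $\gamma=q_\ell-\psi$. Since $\phi_\ell>\psi$, we have $\gamma>a_\ell u$, and so

$$u_j=\frac{b_j+\gamma}{a_j}\ge\frac\gamma{a_\ell}>u\qquad(j\in B). \tag{12}$$

Let $\zeta_j=z_j/Z$, so that $\lambda_{ij}=SZu_i\zeta_j$. Let $\pi=u-\zeta_\ell$ and $\hat u_j=u_j/(1-u)$. Then $\zeta_j=u_j+\pi\hat u_j$ for $j\in B$, and

$$0<\frac\pi{1-u}=\frac{u(\gamma-a_\ell u)}{(1-u)\phi_\ell+u\psi}\le\frac{\gamma^2}{4a_\ell\vartheta}. \tag{13}$$

Set $\xi_\ell=0$ and $\xi_j=\pi(w_j-\hat u_j)/2$ for $j\in B$, and choose

$$\nu_{ij}=SZ\,(\zeta_i+\xi_i)(u_j-\xi_j).$$

These rates are positive by (12), as $|\xi_j|<u$. They give $\dot y=-SZ\pi$ and $\dot x_j=SZ\pi w_j$, so they move the state along the segment.

*The cost.* Let $H$ denote relative entropy. After adding the nonnegative terms with $i=j$, the cost per unit time is at most $SZ$ times

$$H(\zeta+\xi\,|\,(u_j))+H((u_j)-\xi\,|\,\zeta)=\pi\log R_\ell+H(\zeta+\xi\,|\,\zeta)+H((u_j)-\xi\,|\,(u_j)).$$

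Each of the last two terms is at most $\sum_B\xi_j^2/u_j$. The cost per unit of $y$ is therefore at most

$$\log R_\ell+\frac{\pi\chi^2}{2(1-u)},\qquad\chi^2=\sum_B\frac{(w_j-\hat u_j)^2}{\hat u_j}.$$

By (10) and (12), any two of the ratios $w_j/\hat u_j$ differ by a factor of at most $K=q_1(D+\gamma)/(q_\ell\gamma)$. A variable with mean one and values in $[k,Kk]$ has variance at most $(Kk-1)(1-k)\le(K-1)^2/(4K)$, as in Kantorovich's inequality. Hence

$$\chi^2\le\frac{D^2(q_1+\gamma)^2}{4q_1q_\ell\,\gamma(D+\gamma)}\le\frac{9D^2}{16\,\gamma(D+\gamma)}.$$

Here we used $q_1+\gamma\le q_1/2+q_\ell$, together with $(q_1/2+q_\ell)^2\le\frac94q_1q_\ell$, which holds for $q_\ell\le q_1\le4q_\ell$.

Combining this with (13), and with (12) for $j=1$, proves (b) with

$$I=\int_0^{y^*}\Big(\log R_\ell+\frac{9D^2}{128\,\vartheta a_1}\Big)dy. \tag{14}$$

### C. Comparing the two bounds

By (9), (11) and $1+\beta\rho\ge\alpha+\rho$,

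$$\log\frac{\underline R}{R_\ell}\ge\log\frac{\alpha+\rho-\delta_2\rho}{\alpha+\rho-\delta_1}\ge\frac{\delta_1-\delta_2\rho}{\alpha+(1-\delta_2)\rho}.$$

Let $\bar\rho=-\log(1-y^*)/y^*-1$ be the average of $\rho$ over $[0,y^*]$. By (6), $\bar\rho\le0.22$, and $\bar\rho\le0.151$ if $n\ge3$.

The last fraction is the product of two decreasing functions of $y$, its numerator and the reciprocal of its denominator. By Chebyshev's integral inequality and Jensen's inequality, its average is at least $(\delta_1-\delta_2\bar\rho)/(\alpha+\bar\rho)$ whenever this is positive. So (c) follows from

$$\delta_1-\delta_2\bar\rho>(\alpha+\bar\rho)\frac{9D^2}{128\,\vartheta a_1}.$$

This inequality also gives $\delta_1>0$, which makes $\underline R$ decreasing.

Multiply it by $q_s/\epsilon$ and use $q_s(\alpha+\bar\rho)/\vartheta\le2.44$. It then suffices to prove

$$\alpha>F:=\kappa\Big(1+\frac Q\epsilon\Big)+\frac{Q'}{4\epsilon}+0.18\,\frac{D^2}{a_1\epsilon},\qquad\kappa=\frac{\bar\rho\,q_s}M. \tag{15}$$

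We have $M\ge q_1v_1+\vartheta(1-v_1)=q_1-a_1v_1(1-v_1)\ge\frac34q_1$, so $\kappa\le\frac43\bar\rho$.

For $j<s$, the quantity $(p_s-p_j)(p_\ell-p_j)/(p_\ell-p_s)$ is nondecreasing in $p_s$ and nonincreasing in $p_\ell$. Condition (3) therefore implies $\sum_{j<s}(b_j-\epsilon)b_j/a_j\le\epsilon/3$. With $h=D/a_1<1/2$, this gives

$$\frac Q\epsilon\le\sigma+\frac13,\qquad\frac{D^2}{a_1\epsilon}\le h+\frac13.$$

*Case $n\ge3$.* Since $q_j\ge a_j$, we have $\sum_Bq_\ell/a_j\ge3-\sigma$. By (7), $\alpha=1-c/q_\ell\ge2/(3-\sigma)$. Also $\kappa\le0.21$, so $F\le0.52+0.46\sigma$. Now (15) follows from

$$(3-\sigma)(0.52+0.46\sigma)\le1.97<2.$$

*Case $n=2$.* Here $\vartheta=1/2$ and $q_\ell=1-h-p_1(1-2h)$, so $\alpha\ge1/[2(1-h)]$. Each $b_j/a_j$ is at most $h$, so $\sigma\le2h$.

- If $\epsilon=D$, then $\kappa\le0.3$, $Q'/\epsilon\le h$, $Q/\epsilon\le2h$ and $D^2/(a_1\epsilon)=h$. Hence $F\le0.3+1.03h$ and $(1-h)F\le0.43$.
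- If $\epsilon<D$, then $B=\{1,s\}$, so $M\ge q_s$, $\kappa\le0.22$ and $Q'=D^2/a_1$. Hence $F\le0.44+0.87h$ and $(1-h)F\le0.494$.

In both subcases $(1-h)F<1/2$. This proves (15), and with it the lemma. ∎

## IV. PROOF OF THEOREM 2

Condition (3) gives $\sum_{j<r}(q_j-q_r)/a_j\le1/3$, hence $\theta<q_r$. So $r\le m$ under either hypothesis.

### A. The mean-field phase

Let $\mathcal U$ be a small neighborhood of $x^*$ that is a superlevel set of $\mathcal L$. The time-one flow maps $\mathcal U$ into its relative interior. By Proposition 1 and (E1), there is $c_0>0$ such that w.h.p. the process enters $\mathcal U$ in bounded time and lies in $\mathcal U$ at all later integer times up to $e^{c_0N}$. Throughout this period $x_1,\dots,x_m$ stay bounded away from zero.

Choose $\eta$ with $\omega(\eta)<c_0/2$. From any state of $\mathcal U$, the total share of the competitors $j>m$ falls below $\eta$ in bounded time with probability at least $1/2$. By (E3) and repeated trials, w.h.p. they all disappear before time $e^{c_0N}$.

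### B. Successive eliminations

Suppose that at some stopping time the remaining competitors form a set $A$ as in Lemma 5, and that $x_s\ge\eta_0>0$ for all $s\le r$. We show that w.h.p. these shares stay above a positive constant until the next elimination. Induction on $|A|$ then proves the first assertion of the theorem, and shows that $x_1,\dots,x_r$ are bounded away from zero when only these competitors remain.

Fix $\delta>0$ such that $\int_0^{y^*}\log\underline R>I+3\delta$ for every $s\le r$.

*Some competitor is eliminated by time $e^{N(I+2\delta)}$.* Let $\eta$ be small. If some share in $A$ is at most $\eta$, apply (E3). Otherwise (E1) brings the process close to $x^A$ in bounded time. From there, follow the segment of Lemma 5(b) down to $y=\eta/2$, and then apply (E3).

The tilted rates give zero speed at $x^A$, so we traverse the first stretch of length $\eta$ at unit speed instead, at cost $O(\eta)$. By (E2), for small $\eta$, an elimination occurs in bounded time with probability at least $e^{-N(I+\delta)}$, from every state. Repeated trials give the claim w.h.p.

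*No competitor $s\le r$ comes near extinction by then.* Let $G(y)=\int_0^y\log\underline R$, and let $y^\dagger$ maximize $G$ on $[0,y^*]$. Then $G$ is strictly increasing on $[0,y^\dagger]$, and $G(y^\dagger)>I+3\delta$. Choose $0<\eta_1<\min\{\eta_0,y^\dagger\}$ with $G(\eta_1)<\delta/2$.

With $k^\dagger=\lfloor Ny^\dagger\rfloor$ and a large constant $C$, define the gambler's-ruin function

$$\Psi(k)=\sum_{i=k}^{k^\dagger-1}\ \prod_{j=1}^i\frac{1+C/N}{\underline R(j/N)}.$$

For $k<k^\dagger$ we have $\Psi(k)=e^{-NG(k/N)+o(N)}$. By Lemma 5(a), $\Psi(Nx_s)$ is a supermartingale while $0<Nx_s<k^\dagger$.

By optional stopping, w.h.p. $Nx_s$ is at least $k^\dagger$ at some time before $x_s$ falls to $\eta_1$. Each later excursion below $k^\dagger$ reaches $\eta_1N$ with probability at most $e^{-N(I+5\delta/2)+o(N)}$. The expected number of excursions up to time $e^{N(I+2\delta)}$ is at most $Ne^{N(I+2\delta)}$. A union bound completes the induction step.

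### C. The final duel

Suppose $p_2=\dots=p_r=p$, and put $q=1-p$. If $p_1=p$ there is nothing more to prove, so assume $p_1<p$.

Once only $1,\dots,r$ remain, write $y=x_1$. For $2\le j\le r$ we have $d_j\ge q_1y+p(1-y)$. Therefore

$$R_1\le\overline R(y)=\frac{q_1p_1\,y+q_1q\,(1-y)}{q_1q\,y+qp\,(1-y)}.$$

The function $\overline R$ is decreasing, so $\Gamma(y)=\int_0^y\log\overline R$ is concave. Substituting $y\mapsto1-y$ in the integral of the logarithm of the denominator, and using $q_1p_1<qp$, gives $\Gamma(1)<0$.

Let $\Pi_i=\prod_{j=1}^i[(1+C/N)\overline R(j/N)]^{-1}=e^{-N\Gamma(i/N)+o(N)}$. Then $\sum_{0\le i<Nx_1}\Pi_i$ is a supermartingale.

This phase starts with $x_1\le1-\eta$ for some constant $\eta>0$, and concavity gives $\Gamma(y)\ge y\Gamma(1)$. So competitor 1 wins with probability at most

$$\frac{\sum_{i<(1-\eta)N}\Pi_i}{\sum_{i<N}\Pi_i}\le e^{N\eta\Gamma(1)+o(N)}\longrightarrow0.\qquad∎$$

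## V. PROOFS OF THE COROLLARIES

*Corollary 3.* For fixed $t>0$, the sum of $(t/\sqrt g-p_j)/a_j$ over all $j$ with $p_j<t/\sqrt g$ has mean tending to $t^2/2$ and variance tending to zero. By (1), $\sqrt g\,(1-\theta)\to\sqrt2$ in probability, and hence $m/\sqrt{2g}\to1$.

For the remaining claims we may assume $g\ge5$. Since $\mathbb Ep_k=k/(g+1)$, Markov's inequality gives $p_5\le1/8$ and $p_{r+1}\le1/(12r)$, except with probability $O(r^2/g)$. We work on this event.

The first bound gives $\theta>2/3$. By (2), competitor 1 then has the largest mean-field share.

For $2\le k\le r$, let $\epsilon_k=p_{k+1}-p_k$. By the second bound, the left side of (3) at index $k$ is at most

$$6kp_k(p_k+\epsilon_k)\le6kp_k^2+\epsilon_k/2.$$

So (3) can fail at index $k$ only if $\epsilon_k<12kp_k^2$. Given $p_k\le1/2$, the gap $\epsilon_k$ has density at most $2g$. This failure therefore has probability at most $24kg\,\mathbb Ep_k^2=O(k^3/g)$. Summing over $k$ and applying Theorem 2 for $k=2,\dots,r$ gives the finishing order. ∎

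*Corollary 4.* If the deviator is less aggressive than the others, apply Theorem 2 with $r=g-1$, for which the left side of (3) vanishes. If it is more aggressive, then $p_2=\dots=p_g$, so $m=g$, and the theorem applies with $r=g$. In both cases the winner uses the strategy $p_2=p$ with high probability. ∎
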